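\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assum}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\balpha}{\boldsymbol{\alpha}}

\title{Sharp guarantees for linear cuts in the Celis-Dennis-Tapia problem}
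\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Celis-Dennis-Tapia (CDT) problem asks for the minimum of a quadratic function over the intersection of a ball and an ellipsoid in $\Real^n$. Consolini and Locatelli proved that, if the dual Lagrangian bound has a gap $\gamma_0>0$, then one linear cut leaves a gap $\gamma_1<\gamma_0$. We prove that the same cut gives $1/\gamma_1\geq 1/\gamma_0+1/M$, for an explicit $M$ that does not involve the dimension. This guarantee is asymptotically tight, constant included, even if the cut is replaced by $n-1$ arbitrary cuts or by all SOC-RLT constraints. We also show that $k$ successive cuts leave a gap $O(k^{-2/(n-2)})$ for $n\geq 3$ and $O(k^{-6})$ for $n=2$, and that no choice of cuts improves these exponents. For almost every linear term of the objective the gap decreases geometrically. However, for $n\geq 3$ there is an open set of linear terms for which no finite family of cuts closes it.
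\end{abstract}

\section{Introduction}
Let $n\geq 2$, let $\bQ,\bA\in\Real^{n\times n}$ be symmetric, with $\bA$ positive definite, and let $\bq,\ba\in\Real^n$, $a_0\in\Real$. The Celis-Dennis-Tapia (CDT) problem \cite{Celis85} is
\begin{equation}\label{eq:cdt}
\begin{array}{ll}
p^\star=\min & f(\bx)=\bx^\top\bQ\bx+\bq^\top\bx\\[3pt]
& g(\bx)=\bx^\top\bx-1\leq 0\\[3pt]
& h(\bx)=\bx^\top\bA\bx+\ba^\top\bx-a_0\leq 0.
\end{array}
\end{equation}
We write $G$ for the ball $\{g\leq 0\}$ and $H$ for the ellipsoid $\{h\leq 0\}$. Moreover, $\|\bA\|$ is the spectral norm and $\|\bx\|_{\bA}^2=\bx^\top\bA\bx$. In the examples we allow an additive constant in $f$.

Problem \eqref{eq:cdt} can be solved in polynomial time \cite{Bienstock16,Consolini17,Sakaue16}, but the cost of these methods has motivated the study of cheaper bounds. The basic one is the dual Lagrangian bound, which coincides with the Shor bound. Its exactness is characterized in \cite{Ai09}. It is strengthened by SOC-RLT constraints in \cite{Burer13}, by lifted RLT constraints in \cite{Yang16}, by Kronecker product constraints in \cite{Anstreicher17} and, recently, through the Lorentz separable cone in \cite{Burer26}. It is combined with branching in \cite{Anstreicher24}. In \cite{Yuan17} it is shown that a positive gap is strictly reduced by a suitable second-order cone constraint, possibly after splitting the problem in two.

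The work closest to ours is that of Consolini and Locatelli \cite{CL}. They add a supporting half-space of $H$ to the Lagrangian relaxation and prove that this strictly increases the bound whenever it is not exact. In their experiments, two adjusted cuts solve 211 of the 212 hard instances of \cite{Burer13}. They ask how their bounds are related to the semidefinite ones, and how to generate instances on which two cuts fail. The improvement results of \cite{CL,Yuan17} are qualitative. As far as we know, for general instances no estimate is available of the part of the gap that any of the above relaxations closes.

In this paper we give such an estimate and show that it is sharp. Let $\gamma_k$ be the gap left by $k$ cuts. Section~\ref{sec:prelim} collects the properties of the relaxation that we need. In Section~\ref{sec:one} we prove our main result, Theorem~\ref{thm:main}: the cut of \cite{CL} satisfies
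\[
\frac1{\gamma_1}\geq\frac1{\gamma_0}+\frac1M,\qquad M\leq 4\Lambda\|\bA\|,
\]
where $\Lambda$ is the least exact penalty parameter of the constraint $h\leq 0$. The same guarantee follows for the SOC-RLT bound. In Section~\ref{sec:many} we repeat the cut and obtain $\gamma_k=O(k^{-2/(n-2)})$ for $n\geq 3$ and $\gamma_k=O(k^{-6})$ for $n=2$, with no nondegeneracy assumption. By comparison, the classical approximation of $H$ by a polytope with $k$ facets \cite{Dudley74} gives $O(k^{-2/(n-1)})$. In Section~\ref{sec:hard} we construct instances that show the sharpness of these results for every choice of cuts. They also answer the second question of \cite{CL}, for any number of cuts.

\section{The Lagrangian relaxation with linear cuts}\label{sec:prelim}
We mostly follow the notation of \cite{CL}. For a closed set $X\supset G\cap H$ and $\lambda\geq 0$, let
\[
p_X(\lambda)=\min_{\bx\in G\cap X} f(\bx)+\lambda h(\bx),
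\]
and let $P_X(\lambda)$ be the set of minimizers. The bound associated with $X$ and its gap are
\[
\bar p_X=\sup_{\lambda\geq 0}p_X(\lambda),\qquad \gamma(X)=p^\star-\bar p_X\geq 0.
\]
The dual Lagrangian bound is $p_0=\bar p_{\Real^n}$, and its gap is $\gamma_0=p^\star-p_0$. The following assumption is in force throughout the paper.

\begin{assum}\label{assum}
a) $h_0=\min_G h<0$; \ b) $\gamma_0>0$.
\end{assum}

Fix $\bx_0\in G$ with $h(\bx_0)=h_0$. The function $p_X$ is continuous and concave, and $p_X(\lambda)\leq f(\bx_0)+\lambda h_0$. Hence it has a maximizer $\lambda_X$. The next lemma is essentially contained in \cite[Section 2]{CL}.

\begin{lemma}\label{lem:two}
We have $\gamma(X)=0$ if and only if some $\bx\in P_X(\lambda_X)\cap H$ satisfies $\lambda_Xh(\bx)=0$. If $\gamma(X)>0$, then $\lambda_X>0$ and there are $\bz,\bv\in P_X(\lambda_X)$ with $h(\bz)<0<h(\bv)$.
\end{lemma}
\begin{proof}
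If such an $\bx$ exists, then $\bar p_X=f(\bx)\geq p^\star$. Conversely, if $\gamma(X)=0$, every solution $\bx$ of \eqref{eq:cdt} satisfies $p^\star\leq f(\bx)+\lambda_Xh(\bx)\leq p^\star$, and so has the required properties.

Let $\gamma(X)>0$. By Danskin's theorem, the right and left derivatives of $p_X$ at $\lambda$ are the minimum and the maximum of $h$ over $P_X(\lambda)$. So some $\bz\in P_X(\lambda_X)$ has $h(\bz)\leq 0$, and the first part gives $\lambda_X>0$ and $h(\bz)<0$. The left derivative at $\lambda_X$ is then nonnegative. Thus some $\bv\in P_X(\lambda_X)$ has $h(\bv)\geq 0$, and the first part excludes equality.
\end{proof}

We set $\lambda_0=\lambda_{\Real^n}$ and fix $\bz_1,\bz_2\in P_{\Real^n}(\lambda_0)$ with $h(\bz_1)<0<h(\bz_2)$. Note that $f(\bz_2)<p_0<p^\star$.

Let $\balpha=-\frac12\bA^{-1}\ba$ be the center of $H$. The radial projection of $\bv\notin H$ onto $\partial H$ and the cut at $\bar\bx\in\partial H$ are
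\[
\Pi(\bv)=\balpha+\sqrt{\frac{-h(\balpha)}{h(\bv)-h(\balpha)}}\,(\bv-\balpha),\qquad
\Omega_{\bar\bx}=\{\bx:\nabla h(\bar\bx)^\top(\bx-\bar\bx)\leq 0\}\supset H.
\]

\begin{lemma}\label{lem:cut}
i) For $\bar\bx\in\partial H$, we have $\bx\in\Omega_{\bar\bx}$ if and only if $h(\bx)\leq\|\bx-\bar\bx\|_{\bA}^2$.

ii) If $\bv\notin H$, then $h(\bx)\leq\|\bA\|\,\|\bx-\bv\|^2$ for all $\bx\in\Omega_{\Pi(\bv)}$.
\end{lemma}
\begin{proof}
Part i) follows from $h(\bx)=\nabla h(\bar\bx)^\top(\bx-\bar\bx)+\|\bx-\bar\bx\|_{\bA}^2$. For $\bar\bx=\Pi(\bv)$, the vector $\bA(\bv-\bar\bx)$ is a positive multiple of $\nabla h(\bar\bx)=2\bA(\bar\bx-\balpha)$. Thus $(\bx-\bar\bx)^\top\bA(\bv-\bar\bx)\leq 0$ on $\Omega_{\bar\bx}$, and $\|\bx-\bv\|_{\bA}^2\geq\|\bx-\bar\bx\|_{\bA}^2\geq h(\bx)$.
\end{proof}

Finally, we define
\[
\Lambda=\sup_{\bx\in G\setminus H}\frac{p^\star-f(\bx)}{h(\bx)},\qquad
\omega=\max_G f-\min_G f,\qquad \hat\lambda=\frac{\omega}{|h_0|}.
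\]
Thus $\Lambda$ is the least number such that $f+\Lambda\max\{h,0\}\geq p^\star$ on $G$. The value $\hat\lambda$, which initializes the bisection in \cite{CL}, is obtained by solving three trust region problems.

\begin{lemma}\label{lem:pen}
For $\bx\in G\setminus H$, let $\check\bx=\bx+s(\bx_0-\bx)$ with $s=h(\bx)/(h(\bx)+|h_0|)$. Then
\[
\check\bx\in G\cap H,\qquad \|\check\bx-\bx\|\leq 2h(\bx)/|h_0|,\qquad f(\check\bx)\leq f(\bx)+4\hat\lambda h(\bx).
\]
Moreover, $0<\Lambda\leq 4\hat\lambda$.
\end{lemma}
\begin{proof}
The first two claims follow from convexity and $s\leq h(\bx)/|h_0|$. The quadratic $\chi(t)=f(\bx+t(\bx_0-\bx))$ satisfies $\chi'(0)=4\chi(\frac12)-3\chi(0)-\chi(1)$, so $|\chi'(0)|\leq 4\omega$. By symmetry $|\chi'(1)|\leq 4\omega$. Since $\chi'$ is affine, $\chi(s)-\chi(0)\leq 4\omega s$. This proves the third claim, and hence $\Lambda\leq 4\hat\lambda$. The point $\bz_2$ shows that $\Lambda>0$.
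\end{proof}

\section{Bound improvement through one linear cut}\label{sec:one}
The cut proposed in \cite[Section 4]{CL} is $\Omega=\Omega_{\Pi(\bz_2)}$. We set $p_1=\bar p_\Omega$ and $\gamma_1=p^\star-p_1$. The function
\[
\varphi=f+\lambda_0h-p_0
\]
is nonnegative on $G$ and vanishes at $\bz_1$ and $\bz_2$. On $G\cap\partial H$ it equals $f-p_0$, and so it is at least $\gamma_0$. The next lemma converts this last fact into a growth estimate on all of $G\setminus H$.

\begin{lemma}\label{lem:circle}
Let $\bv\in G\setminus H$ and $r=\|\bv-\bz_2\|>0$. There is $\by\in G\cap\partial H$ such that
\[
\sqrt{\gamma_0}\leq\sqrt{\varphi(\by)}\leq\min\left\{\frac2r,\,1+\frac1r\right\}\sqrt{\varphi(\bv)}.
\]
\end{lemma}
\begin{proof}
The point $\bz_1$ minimizes $\varphi$ over $G$. By the optimality conditions for the trust region problem \cite{More83}, there is $\mu\geq 0$ such that $\bS=\bQ+\lambda_0\bA+\mu\mathbf{I}$ is positive semidefinite, $\nabla\varphi(\bz_1)+2\mu\bz_1=\mathbf{0}$ and $\mu g(\bz_1)=0$. Hence
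\[
\varphi(\bx)=(\bx-\bz_1)^\top\bS(\bx-\bz_1)+\mu(1-\|\bx\|^2).
\]
If $\mu=0$, then $\varphi$ is convex and vanishes on the segment $[\bz_1,\bz_2]$. This is impossible, since the segment meets $G\cap\partial H$. So $\mu>0$, and $\varphi(\bz_1)=\varphi(\bz_2)=0$ gives $\|\bz_1\|=\|\bz_2\|=1$ and $\bS(\bz_2-\bz_1)=\mathbf{0}$.

We regard $G$ as the projection of the unit sphere of $\Real^{n+1}$, whose points we write as $\hat\bx=(\bx,s)$. On this sphere $\varphi(\bx)$ coincides with
\[
\Phi(\hat\bx)=(\bx-\bz_1)^\top\bS(\bx-\bz_1)+\mu s^2.
\]
The three points $\hat\bz_1=(\bz_1,0)$, $\hat\bz_2=(\bz_2,0)$ and $\hat\bv=(\bv,\sqrt{1-\|\bv\|^2})$ of the sphere are distinct. They span a plane, which meets the sphere in a circle $\mathcal C$ of radius $R\leq 1$. On this plane, $\Phi$ is a positive semidefinite quadratic form in $\hat\bx-\hat\bz_1$ that vanishes on the line through $\hat\bz_1$ and $\hat\bz_2$. So it is a multiple of the squared distance from that line.

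In a triangle inscribed in $\mathcal C$, the height from a vertex is the product of the two sides at that vertex divided by $2R$. Therefore, for some $\kappa\geq 0$,
\begin{equation}\label{eq:chords}
\sqrt{\varphi(\bx)}=\kappa\,\|\hat\bx-\hat\bz_1\|\,\|\hat\bx-\hat\bz_2\|\qquad\forall\,\hat\bx\in\mathcal C.
\end{equation}
Let $d=\|\hat\bv-\hat\bz_1\|$ and $\hat r=\|\hat\bv-\hat\bz_2\|\geq r$, so that $\sqrt{\varphi(\bv)}=\kappa d\hat r$.

Take a shortest arc of $\mathcal C$ from $\hat\bz_1$ to $\hat\bv$. Since $h(\bz_1)<0<h(\bv)$, it contains a point $\hat\by$ with $\by\in G\cap\partial H$. The arc lies in the disc with diameter $[\hat\bz_1,\hat\bv]$. Hence $\|\hat\by-\hat\bz_1\|\leq d$, and the height of $\hat\by$ over this diameter is at most $d/2$. The latter means that $\|\hat\by-\hat\bz_1\|\,\|\hat\by-\hat\bv\|\leq Rd\leq d$. Since $\|\hat\by-\hat\bz_2\|\leq\min\{2,\|\hat\by-\hat\bv\|+\hat r\}$, we obtain
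\[
\|\hat\by-\hat\bz_1\|\,\|\hat\by-\hat\bz_2\|\leq d\min\{2,1+\hat r\}.
\]
By \eqref{eq:chords}, $\sqrt{\varphi(\by)}\leq\min\{2/\hat r,1+1/\hat r\}\sqrt{\varphi(\bv)}$. The result follows from $\hat r\geq r$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $K=\Lambda\|\bA\|$, $D=p^\star-\min_G f$ and
\[
M=\left(\sqrt K+\sqrt{\min\{K,D\}}\right)^2\leq 4\Lambda\|\bA\|\leq 16\hat\lambda\|\bA\|.
\]
Then
\begin{equation}\label{eq:main}
\gamma_1\leq\frac{M\gamma_0}{M+\gamma_0},\qquad\text{that is,}\qquad p_1-p_0\geq\frac{\gamma_0^2}{M+\gamma_0}.
\end{equation}
\end{theorem}
\begin{proof}
We claim that
\begin{equation}\label{eq:key}
\gamma_0\,(p^\star-f(\bx))\leq M\varphi(\bx)\qquad\forall\,\bx\in G\cap\Omega.
\end{equation}
Let $e=p^\star-f(\bx)\leq D$. If $e\leq 0$ the claim is obvious. Otherwise $\bx\notin H$ and, with $r=\|\bx-\bz_2\|$, Lemma~\ref{lem:cut} gives $0<e\leq\Lambda h(\bx)\leq Kr^2$. By Lemma~\ref{lem:circle},
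\[
\sqrt{\gamma_0e}\leq\min\left\{\frac{2\sqrt e}{r},\,\sqrt e+\frac{\sqrt e}{r}\right\}\sqrt{\varphi(\bx)}
\leq\min\left\{2\sqrt K,\,\sqrt D+\sqrt K\right\}\sqrt{\varphi(\bx)},
\]
which is \eqref{eq:key}. After substituting the definition of $\varphi$ and dividing by $M+\gamma_0$, inequality \eqref{eq:key} becomes
\[
f(\bx)+\frac{M\lambda_0}{M+\gamma_0}\,h(\bx)\geq\frac{Mp_0+\gamma_0p^\star}{M+\gamma_0}=p_0+\frac{\gamma_0^2}{M+\gamma_0}\qquad\forall\,\bx\in G\cap\Omega.
\]
Hence $p_1\geq p_\Omega\bigl(M\lambda_0/(M+\gamma_0)\bigr)\geq p_0+\gamma_0^2/(M+\gamma_0)$.
\end{proof}

Since $\gamma_0\leq\omega$, in every dimension the cut closes at least the fraction $(\gamma_0/\omega)/(1+16\|\bA\|/|h_0|)$ of the gap.

The guarantee carries over to semidefinite bounds. To linearize a quadratic function means to replace $\bx\bx^\top$ with a matrix variable $\mathbf{Y}$. The SOC-RLT relaxation of \cite{Burer13} minimizes the linearization of $f$ subject to $\mathbf{Y}\succeq\bx\bx^\top$ and to the linearizations of $g\leq 0$, $h\leq 0$ and $m\ell\geq 0$. Here $\{m\geq 0\}$ and $\{\ell\geq 0\}$ range over the supporting half-spaces of $G$ and $H$, respectively. Let $\gamma_{\rm SOC}$ be its gap.

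\begin{corollary}\label{cor:soc}
We have $\gamma_{\rm SOC}\leq\gamma_1\leq M\gamma_0/(M+\gamma_0)$.
\end{corollary}
\begin{proof}
Write $\Omega=\{\ell\geq 0\}$. By \cite{Sturm03} (see also \cite{Burer13}), the constraint $\mathbf{Y}\succeq\bx\bx^\top$ and the linearizations of $g\leq 0$ and of $m\ell\geq 0$, for this $\ell$ and all $m$, describe the convex hull of $\{(\bx,\bx\bx^\top):\bx\in G\cap\Omega\}$. So, at any feasible point of the relaxation, the linearization of $f+\lambda_\Omega h$ is at least $p_1$, while that of $h$ is nonpositive.
\end{proof}

The corollary also applies to any relaxation that implies the SOC-RLT constraints, such as the one in \cite{Burer26}.

The quantities in \eqref{eq:main} depend on the unknown value $p^\star$. The same argument gives a feasible point with a computable error bound, without any local search.

\begin{corollary}\label{cor:round}
Assume that $\gamma_1>0$, and let $\bz,\bv\in P_\Omega(\lambda_\Omega)$ satisfy $h(\bz)<0<h(\bv)$. Let $\check\bv$ and $\by$ be the feasible points constructed from $\bv$ in Lemmas~\ref{lem:pen} and~\ref{lem:circle}, and let $U=\min\{f(\bz),f(\check\bv),f(\by)\}$. Then
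\[
p_1\leq p^\star\leq U\leq p_1+4\sqrt{\hat\lambda\|\bA\|(p_1-p_0)}.
\]
\end{corollary}
\begin{proof}
With $r=\|\bv-\bz_2\|$, we have $0<U-p_0\leq\varphi(\by)\leq 4\varphi(\bv)/r^2$ and $U-f(\bv)\leq 4\hat\lambda h(\bv)\leq 4\hat\lambda\|\bA\|r^2$. So the inequality $(U-p_0)(U-f(\bx))\leq 16\hat\lambda\|\bA\|\varphi(\bx)$ holds at $\bx=\bv$. It also holds at $\bx=\bz$, where its left-hand side is nonpositive. Average the two inequalities with the weights for which $h$ has mean zero. Then $f$ has mean $p_1$ and $\varphi$ has mean $p_1-p_0$. Hence $(U-p_1)^2\leq(U-p_0)(U-p_1)\leq 16\hat\lambda\|\bA\|(p_1-p_0)$.
\end{proof}

We close the section with an example that will be used again in Section~\ref{sec:hard}. The standard basis of $\Real^n$ is denoted by $\be_1,\ldots,\be_n$.

\begin{example}\label{ex:balls}
For $0<b\leq 1$, let
\[
f(\bx)=2(1-\|\bx\|^2)-bx_1(1+x_1),\qquad h(\bx)=\|\bx\|^2+bx_1-1.
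\]
Since $f=-(1-x_1)g-(1+x_1)h$ and $f(-\be_1)=0$, we have $p^\star=0$. The same identity gives $\Lambda\leq 2$, and the point $\be_1$ shows that $\Lambda=2$ and $D=2b$. So $M=2(1+\sqrt b)^2$.

The minimizers of $f+h=1-\|\bx\|^2-bx_1^2$ over $G$ are $\pm\be_1$, and $h(\pm\be_1)=\pm b$. Hence $\lambda_0=1$, $\gamma_0=b$ and $\bz_2=\be_1$. The cut is $x_1\leq\xi$, where $\xi\in(0,1)$ solves $\xi^2+b\xi=1$. The identity
\[
f+\xi h=(2-\xi)(1-\|\bx\|^2)+b(\xi-x_1)(1+x_1)-b\xi
\]
gives $\gamma_1\leq b\xi$. We will see that equality holds.
\end{example}

\section{Bound improvement through further linear cuts}\label{sec:many}
Algorithm~\ref{algo} repeats the cut of the previous section. Its first two cuts are those of \cite[Sections 4 and 6]{CL}, before any adjustment. It can also be seen as a Lagrangian version of the supporting hyperplane method of Veinott \cite{Veinott67}.

\begin{algorithm}[ht]
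\caption{Successive linear cuts.}\label{algo}
\begin{algorithmic}[1]
\STATE Set $X_0=\Real^n$
\FOR{$k=0,1,2,\ldots$}
\STATE Compute a maximizer $\lambda_k$ of $p_{X_k}$
\STATE Stop if some $\bx\in P_{X_k}(\lambda_k)\cap H$ satisfies $\lambda_kh(\bx)=0$
\STATE Choose any $\bv_k\in P_{X_k}(\lambda_k)\setminus H$ and set $X_{k+1}=X_k\cap\Omega_{\Pi(\bv_k)}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

By Lemma~\ref{lem:two}, the algorithm is well defined and stops exactly when the gap $\gamma_k=\gamma(X_k)$ vanishes. In that case we set all later gaps to zero. We only count cuts here: the cost of evaluating $p_{X_k}$ grows with $k$. Constants in this section depend on the instance, but not on the choices made by the algorithm.

We use a packing argument, as is usual for cutting plane methods, and apply it separately at each level of infeasibility. Let $T=\max_G h$. For $0<t\leq T$, let
\[
B_t=\{\bx\in G:\ t<h(\bx)\leq 2t,\ f(\bx)\leq p^\star\},
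\]
and let $N(t)$ be the largest number of points of $B_t$ with mutual distances at least $\sqrt{t/\|\bA\|}$.

\begin{lemma}\label{lem:count}
If $\gamma_k>0$, then $k+1\leq\sum_i N(2^{-i}T)$, where the sum is over the integers $1\leq i\leq 1+\log_2(\Lambda T/\gamma_k)$.
\end{lemma}
\begin{proof}
For $j\leq k$ we have $f(\bv_j)\leq\bar p_{X_j}\leq p^\star-\gamma_k$, and so $h(\bv_j)\geq\gamma_k/\Lambda$. Hence $\bv_j$ belongs to one of the sets $B_{2^{-i}T}$ with $i$ in the given range. If $\bv_j\in B_t$ and $l<j$, then $\bv_j\in\Omega_{\Pi(\bv_l)}$, and Lemma~\ref{lem:cut} gives $\|\bA\|\,\|\bv_j-\bv_l\|^2\geq h(\bv_j)>t$.
\end{proof}

To bound $N(t)$ we show that $B_t$ is close to a thin part of $\partial H$. Let $\Sph$ be the unit sphere of $\Real^n$ and let $\Psi$ be an affine bijection with $\Psi(\Sph)=\partial H$. Set
\[
\psi=f\circ\Psi-p^\star,\qquad E_t=\{\by\in\Sph:|\psi(\by)|\leq t\},
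\]
and denote by $|E_t|$ the surface measure of $E_t$.

\begin{lemma}\label{lem:measure}
As $t\to 0$, we have $|E_t|=O(t^{1/2})$ if $n\geq 3$, and $|E_t|=O(t^{1/3})$ if $n=2$.
\end{lemma}
\begin{proof}
First suppose that the restriction of $\psi$ to $\Sph$ vanishes to order at least three at some point. Choose orthonormal coordinates $\by=(\bw,1-s)$, with $\bw\in\Real^{n-1}$, so that this point is given by $\bw=\mathbf{0}$, $s=0$. On $\Sph$ we have $2s=\|\bw\|^2+s^2$. Using this relation to eliminate the term linear in $s$, we can write
\[
\psi=c_0+\bc_1^\top\bw+\bw^\top\mathbf{C}\bw+s(\bc_2^\top\bw+c_3s)\qquad\text{on }\Sph.
\]
Near the point, $s\sim\|\bw\|^2/2$. So $c_0$, $\bc_1$ and the symmetric matrix $\mathbf{C}$ vanish.

We show that $\bc_2\neq\mathbf{0}$. Otherwise $\psi=c_3s^2$ on $\Sph$. Every segment from $\bz_2$ to an interior point of $G\cap H$ meets $G\cap\partial H$, so $\psi\geq 0$ at more than one point of $\Sph$. Hence $c_3\geq 0$. A quadratic function vanishing on $\partial H$ is a multiple of $h$. Thus $f-p^\star+\lambda h=c_3\ell^2$ on $\Real^n$, for some $\lambda\in\Real$ and some affine function $\ell$. Evaluation at $\bz_2$ gives $\lambda>0$. But then $p_{\Real^n}(\lambda)\geq p^\star$, which contradicts $\gamma_0>0$.

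For $n=2$, this shows that all zeros of the analytic function $\psi|_{\Sph}$ have order at most three, and the result follows.

Let $n\geq 3$. If a point as above exists, then $\psi$ agrees on $\Sph$ with a product of two nonconstant affine functions. So $E_t$ is contained in two slabs of width $O(\sqrt t)$. These have measure $O(\sqrt t)$, because a coordinate $\tau$ of a uniformly distributed point of $\Sph$ has a bounded density, proportional to $(1-\tau^2)^{(n-3)/2}$.

If no such point exists, then $\Sph$ is covered by finitely many cubes, in suitable local coordinates, on each of which one of $\psi$, $\partial_1\psi$, $\partial_1^2\psi$ is bounded away from zero. In such a cube, each line parallel to the first axis meets $E_t$ in a set of length $O(\sqrt t)$, uniformly over the lines. Fubini's theorem completes the proof.
\end{proof}

To pass from measure to packing we use the following special case of a theorem of Wongkew \cite{Wongkew93}. Let $Z$ be the set of zeros of norm at most $2$ of a nonzero polynomial on $\Real^d$ of degree at most $8$. Then, for $0<r\leq 1$, the $r$-neighborhood of $Z$ has volume at most $C_dr$, where $C_d$ depends only on $d$.

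\begin{lemma}\label{lem:pack}
On $(0,T]$ we have $N(t)=O(t^{-\beta})$, where $\beta=(n-2)/2$ if $n\geq 3$ and $\beta=1/6$ if $n=2$.
\end{lemma}
\begin{proof}
Since $G$ is bounded, it is enough to consider small $t$. For $\bx\in B_t$ we have $0\leq p^\star-f(\bx)\leq 2\Lambda t$ and $\|\bx-\Pi(\bx)\|=O(t)$. So, for some constants $c,C>0$, the map $\Psi^{-1}\circ\Pi$ produces $N(t)$ points of $E_{Ct}$ with mutual distances at least $c\sqrt t$. We may assume that at least half of them have a nonnegative last coordinate. These are images of points of the unit ball of $\Real^{n-1}$ under the $2$-Lipschitz map
\[
\by(\bu)=\frac{(2\bu,\,1-\|\bu\|^2)}{1+\|\bu\|^2}.
\]
The open balls of radius $r=c\sqrt t/4$ around the preimages are disjoint and lie in $\{\|\bu\|\leq 2\}$.

Each of these balls is either mapped into $E_{Ct}$ or contains a zero of
\[
(1+\|\bu\|^2)^4\left(\psi(\by(\bu))^2-C^2t^2\right).
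\]
This is a polynomial of degree at most $8$. It is nonzero for small $t$, since $\psi$ does not vanish identically on $\Sph$ by Lemma~\ref{lem:measure}. The balls of the first kind have total volume $O(|E_{Ct}|)$, because the Jacobian of $\by(\cdot)$ is bounded away from zero on $\{\|\bu\|\leq 2\}$. Those of the second kind lie within distance $2r$ of the zeros, so they have total volume $O(\sqrt t)$ by Wongkew's theorem. Hence $N(t)\,t^{(n-1)/2}=O(|E_{Ct}|+\sqrt t)$, and we conclude by Lemma~\ref{lem:measure}.
\end{proof}

\begin{theorem}\label{thm:rate}
i) For every instance, Algorithm~\ref{algo} satisfies $\gamma_k=O(k^{-2/(n-2)})$ if $n\geq 3$, and $\gamma_k=O(k^{-6})$ if $n=2$.

ii) Fix $\bQ$ and $h$. For almost every $\bq\in\Real^n$ there is $\theta\in(0,1)$ such that $\gamma_k=O(\theta^k)$.
\end{theorem}
\begin{proof}
i) If $\gamma_k>0$, Lemmas~\ref{lem:count} and~\ref{lem:pack} bound $k+1$ by a geometric sum, which is $O(\gamma_k^{-\beta})$.

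ii) By Lemma~\ref{lem:count}, it is enough to show that $N(t)$ is bounded. We use the well-known fact that quadratic growth is generic (compare \cite{Bolte11}), whose short proof we recall. The optimal value $p^\star(\bq)$ is a finite concave function of $\bq$. By Alexandrov's theorem, it has a second-order expansion at almost every $\bq$. At such a point there are $\bx^\circ$ and $C>0$ with
\[
f(\bx)+\bw^\top\bx\geq p^\star(\bq+\bw)\geq p^\star(\bq)+\bw^\top\bx^\circ-C\|\bw\|^2
\]
for all $\bx\in G\cap H$ and all small $\bw$. After increasing $C$, we can take $\bw=(\bx^\circ-\bx)/(2C)$. This gives $f(\bx)\geq p^\star+\|\bx-\bx^\circ\|^2/(4C)$ on $G\cap H$.

For $\bx\in B_t$, Lemma~\ref{lem:pen} gives $f(\check\bx)\leq p^\star+8\hat\lambda t$ and $\|\check\bx-\bx\|=O(t)$. Hence $B_t$ lies in a ball of radius $O(\sqrt t)$ around $\bx^\circ$, and $N(t)=O(1)$.
\end{proof}

\section{Hard instances}\label{sec:hard}
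The lower bounds in this section hold for every rule of selecting or adjusting the cuts. For $k\geq 1$, let $\Gamma_k$ be the infimum of $\gamma(X)$ over all intersections $X$ of at most $k$ closed half-spaces containing $G\cap H$. Clearly $\Gamma_k\leq\gamma_k$. We say that a set $V\subset G\setminus H$ \emph{survives $k$ cuts} if it meets $\Omega_{\bar\bx_1}\cap\cdots\cap\Omega_{\bar\bx_k}$ for all $\bar\bx_1,\ldots,\bar\bx_k\in\partial H$.

\begin{lemma}\label{lem:lower}
If $V$ survives $k$ cuts and $\bz\in G$ satisfies $h(\bz)<0$, then
\[
\Gamma_k\geq\inf_{\bv\in V}\frac{h(\bv)(p^\star-f(\bz))+|h(\bz)|(p^\star-f(\bv))}{h(\bv)+|h(\bz)|}.
\]
\end{lemma}
\begin{proof}
Consider a half-space containing $G\cap H$, with outer normal $\bc$, and let $\by$ maximize $\bc^\top\bx$ over $G\cap H$. Slater's condition holds, so $\bc=\mu\nabla g(\by)+\nu\nabla h(\by)$ with $\mu,\nu\geq 0$ and $\mu g(\by)=\nu h(\by)=0$. Thus $\bc^\top(\bx-\by)\leq\nu\nabla h(\by)^\top(\bx-\by)$ on $G$. So the half-space contains $G$ if $\nu=0$, and it contains $G\cap\Omega_{\by}$ otherwise.

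It follows that each $X$ in the definition of $\Gamma_k$ contains some $\bv\in V$. For every $\lambda$, the value $p_X(\lambda)$ is at most the average of $f+\lambda h$ at $\bz$ and $\bv$, with weights proportional to $h(\bv)$ and $|h(\bz)|$. In this average the terms containing $\lambda$ cancel.
\end{proof}

In all the applications we take $\bz=-\be_1$.

\subsection{An instance with two balls}
\begin{theorem}\label{thm:balls}
In Example~\ref{ex:balls}, where $\gamma_0=b$, the following hold.

i) $\Gamma_k=\gamma_1=\gamma_{\rm SOC}=b\xi$ for $1\leq k\leq n-1$.

ii) If $n\geq 3$, then $\Gamma_k\geq b/(1+bk^{2/(n-2)})$ for all $k\geq 1$.
\end{theorem}
\begin{proof}
For $0<t<1$, let $V_t=\{\bx\in\partial G:x_1=t\}$. This is a sphere of dimension $n-2$ and radius $\rho=\sqrt{1-t^2}$, on which $h=bt$ and $f=-bt(1+t)$. If $V_t$ survives $k$ cuts, then Lemma~\ref{lem:lower} gives $\Gamma_k\geq bt$.

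i) Let $t=\xi$, so that $\rho^2=b\xi$. Take $k\leq n-1$ cuts with outer normals $\bc_1,\ldots,\bc_k$. There is $\by$ of norm $\rho$ orthogonal to $\be_1,\bc_1,\ldots,\bc_{k-1}$, and we can choose its sign so that $\bc_k^\top\by\leq 0$. Since $\xi\be_1\in H$, the point $\xi\be_1+\by\in V_\xi$ satisfies all the cuts. Hence $b\xi\leq\Gamma_k\leq\gamma_1\leq b\xi$.

By Corollary~\ref{cor:soc}, it remains to prove that $\gamma_{\rm SOC}\geq b\xi$. Consider the probability distribution on the three points $-\be_1$ and $\xi\be_1\pm\rho\be_2$ with weights proportional to $\xi,\frac12,\frac12$. The means of $g$, $h$ and $f$ are $0$, $0$ and $-b\xi$. We check that its first and second moments satisfy the SOC-RLT constraints.

The ball $H$ has center $-\frac b2\be_1$ and radius $R=\xi+\frac b2\geq 1$. So we can write $m(\bx)=1-\bu^\top\bx$ and $\ell(\bx)=R-\bw^\top(\bx+\frac b2\be_1)$, with unit vectors $\bu,\bw$. The mean of $m\ell$, multiplied by $1+\xi$, is
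\begin{align*}
&\xi(1+u_1)\left(R+(1-\tfrac b2)w_1\right)+R(1-\xi u_1)(1-w_1)+b\xi u_2w_2\\
&\qquad\geq\xi\left[\tfrac12(1+u_1)(1+w_1)+(1-u_1)(1-w_1)-|u_2w_2|\right]\\
&\qquad\geq\xi\left[\sqrt{2(1-u_1^2)(1-w_1^2)}-|u_2w_2|\right]\geq 0.
\end{align*}

ii) Let $\kappa=k^{2/(n-2)}$ and $t=1/(1+b\kappa)$. Then $\rho^2>1-t=\kappa bt$. By Lemma~\ref{lem:cut}, the part of $V_t$ removed by one cut lies in a ball $B$ of radius $\sqrt{bt}$ in the hyperplane $x_1=t$. This part is contained in the boundary of the convex set $B\cap{\rm conv}(V_t)\subset B$. Since the surface area of convex bodies is monotone under inclusion, the cut removes at most a fraction $(\sqrt{bt}/\rho)^{n-2}<1/k$ of the measure of $V_t$. So $V_t$ survives $k$ cuts.
\end{proof}

By part i), the actual improvement $p_1-p_0$ and the one guaranteed by Theorem~\ref{thm:main} are, respectively,
\[
b(1-\xi)=\frac{b^2}{2}+O(b^3)\qquad\text{and}\qquad\frac{b^2}{2(1+\sqrt b)^2+b}.
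\]
Their ratio tends to $1$ as $b\to 0$. Thus, in every dimension, the guarantee $\gamma_0^2/(M+\gamma_0)$ cannot be multiplied by any constant larger than $1$. This remains true for the best $n-1$ cuts and for the SOC-RLT bound. In particular, none of these bounds closes a fixed fraction of the gap on all instances.

Part ii) shows that the exponent $2/(n-2)$ in Theorem~\ref{thm:rate} is optimal. It also shows that $2^{n-2}$ arbitrary cuts gain at most $4b^2$, which is only a constant factor more than the first cut.

\subsection{An instance in the plane}
The exponent $6$ in Theorem~\ref{thm:rate} is attained on an instance where the curve $f=p^\star$ osculates $\partial H$ at a solution.

\begin{proposition}\label{prop:plane}
Let $n=2$ and
\[
f(\bx)=1-x_1-2x_1^2-x_2^2,\qquad h(\bx)=\tfrac32x_1^2-x_1x_2+x_2^2+2x_1-1.
\]
There is $c>0$ such that $\Gamma_k\geq ck^{-6}$ for all $k\geq 1$.
\end{proposition}
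\begin{proof}
With $\ell(\bx)=2-x_1-2x_2$, we have the identities
\[
f=-g-x_1(1+x_1)=-h+\tfrac12x_1\ell,\qquad \ell=\|\bx-\be_2\|_{\bA}^2-h.
\]
In particular, $\ell\geq 0$ on $H$. The first expression for $f$ is nonnegative at feasible points with $x_1\leq 0$, and the second at those with $x_1\geq 0$. Since $f(-\be_1)=0$ and $h(-\be_1)=-\frac32$, we have $p^\star=0$.

Since $h(\be_2)=0$ and $\partial_2h(\be_2)=2$, the implicit function theorem gives a constant $C>0$ with the following property. For all small $\sigma>0$, $s\in[\sigma,2\sigma]$ and $\tau\in[0,\sigma]$, there is a point $\bv$ with $v_1=s$, $h(\bv)=\tau$ and $\|\bv-\be_2\|_{\bA}^2\leq C\sigma^2$. Take $\tau=2C\sigma^3$, and let $V$ consist of one such point for each $s$. On $V$ we have $-\tau\leq\ell\leq C\sigma^2$. Hence, for small $\sigma$,
\[
-2\tau\leq f\leq-\tau/2,\qquad g\leq 2\tau-\sigma<0,
\]
so that $V\subset G\setminus H$.

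By Lemma~\ref{lem:cut}, the values of $s$ removed by one cut lie in an interval of length $O(\sqrt\tau)=O(\sigma^{3/2})$. So $V$ survives $k$ cuts when $\sigma=c'/k^2$ and the constant $c'>0$ is small enough. Lemma~\ref{lem:lower} then gives $\Gamma_k\geq\frac34\tau/(\frac32+\tau)\geq C\sigma^3/2$.
\end{proof}

\subsection{An open set of objectives}
The previous instances have several optimal solutions. We now show that the failure of finitely many cuts can be stable under perturbations of the linear term. The result also shows that, for $n\geq 3$, the geometric rate in Theorem~\ref{thm:rate} cannot be replaced by a superlinear one.

\begin{proposition}\label{prop:open}
Let $n\geq 3$ and let $f,h$ be as in Example~\ref{ex:balls} with $b=1$. Let $\bw=(w_1,\bw')\in\Real^n$ be such that $\eta=\|\bw'\|$ satisfies $2|w_1|<\eta<1/18$. Then, for the objective $f_{\bw}(\bx)=f(\bx)+\bw^\top\bx$, we have $\Gamma_k\geq\eta\,4^{-k-1}$ for all $k\geq 1$.
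\end{proposition}
\begin{proof}
After a rotation fixing $\be_1$, we can assume that $\bw=w_1\be_1-\eta\be_2$. On $G\cap H$ we have $1-\|\bx\|^2\geq\max\{x_1,0\}$, and so $f\geq|x_1|(1-|x_1|)$. Moreover, $1-x_2\geq x_1^2/2$. Thus
\[
f_{\bw}+\eta=f+w_1x_1+\eta(1-x_2)\geq(1-\eta/2)\,|x_1|(1-|x_1|)\geq 0.
\]
Since $f_{\bw}(\be_2)=-\eta$, we get $p^\star=-\eta$.

For $0<t\leq\eta$ we have $t^2+(1-t/(4\eta))^2\leq 1$. As $n\geq 3$, there is $\bv(t)\in\partial G$ whose first two coordinates are $t$ and $1-t/(4\eta)$. It satisfies
\[
h(\bv(t))=t,\qquad\|\bv(t)-\be_2\|^2=\frac{t}{2\eta},\qquad p^\star-f_{\bw}(\bv(t))=t(1+t)-w_1t-\frac t4\geq\frac t2.
\]
If $t'\leq t/4$, then
\[
\|\bv(t)-\bv(t')\|\geq\frac{\sqrt t-\sqrt{t'}}{\sqrt{2\eta}}\geq\frac32\sqrt t\geq\sqrt t+\sqrt{t'}.
\]
By Lemma~\ref{lem:cut}, no cut removes both points. So $V=\{\bv(\eta4^{-j}):j=0,\ldots,k\}$ survives $k$ cuts. Finally, $h(-\be_1)=-1$ and $p^\star-f_{\bw}(-\be_1)=w_1-\eta\geq-\frac1{12}$. The quotient in Lemma~\ref{lem:lower} at $\bv(t)$ is therefore at least $(\frac t2-\frac t{12})/(1+t)\geq t/4$.
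\end{proof}

\section{Conclusions}
We have replaced the strict improvement result of \cite{CL} with the dimension-free inequality $1/\gamma_1\geq 1/\gamma_0+1/M$. It also holds for the SOC-RLT bound, and it is asymptotically tight for both. We have then determined, for every $n\geq 2$, the worst-case exponent with which further cuts close the gap, and shown that repeating the same cut attains it. In the worst case, exponentially many cuts gain only a constant factor over the first one. The success of two cuts on the instances of \cite{Burer13} therefore depends on properties of those instances, which it would be interesting to identify. We leave open whether Theorem~\ref{thm:main} always holds with $M=\Lambda\|\bA\|$, and whether the relaxations of \cite{Anstreicher17,Burer26} satisfy a guarantee of better order than $\gamma_0^2$.

\end{document}
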